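# Lower Bounds for the Topology of Regular Jacobians of Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complementarity system with $m$ pairs and $n$ unknowns, Mordukhovich's criterion yields a Lipschitzian error bound and characterizes metric regularity of the slack-variable reformulation. For $n=m$, it is equivalent to CD-regularity. We show how far this extends to $n>m$. For $n=m+1$, CD-regularity holds if and only if the criterion holds and the solution set is locally a topological manifold of dimension $n-m$. In that case, Clarke's Jacobian gives the exact regularity modulus. Both statements fail for all $m\ge2$ and $n\ge m+2$. The main result concerns solutions at which all pairs are degenerate. For $n=m+1$ and $m\ge 2$, the Jacobians satisfying the criterion form $2^{\Theta(m^3)}$ connected components, of which CD-regularity and the piecewise MFCQ together cover exactly three. For each fixed $n-m\ge1$, the Betti numbers of this set of Jacobians sum to $2^{\Theta(m^3)}$, against at most $2^m$ for the CD-regular Jacobians.

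**Keywords:** Complementarity System · Lipschitzian Error Bound · Metric Regularity · CD-Regularity · Piecewise MFCQ · Betti Numbers

## 1 Introduction

Let $g,h:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $u^*$ solve

$$g(u)\ge0,\quad h(u)\ge0,\quad g(u)^\top h(u)=0. \tag{1}$$

The $i$-th pair is *degenerate* if $g_i(u^*)=h_i(u^*)=0$. The point $\xi^*:=(u^*,g(u^*),h(u^*))$ is a zero of the slack-variable reformulation

$$\Phi(u,y,z):=\big(g(u)-y,\ h(u)-z,\ \min\{y,z\}\big).$$

Jelitte [11] studies Mordukhovich's criterion for (1), namely

$$g'(u^*)^\top\eta+h'(u^*)^\top\nu=0,\quad(\eta,\nu)\in N_0\quad\Longrightarrow\quad\eta=\nu=0. \tag{2}$$

Membership in $N_0$ means that $\eta_i=0$ if $g_i(u^*)>0$, that $\nu_i=0$ if $h_i(u^*)>0$, and that $\eta_i\nu_i=0$ or $\eta_i,\nu_i<0$ for degenerate pairs. By [11, Proposition 1, Theorem 3], condition (2) implies a local Lipschitzian error bound and is equivalent to metric regularity of $\Phi$ at $\xi^*$.

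Two stronger conditions appear in [11]. One is the piecewise Mangasarian–Fromovitz constraint qualification (MFCQ), which is separated there from (2) by an example with $m=2$ and $n=3$. The other is *CD-regularity*, by which we mean that all matrices in Clarke's Jacobian $\partial_C\Phi(\xi^*)$ have full row rank. For nonlinear complementarity problems, where $n=m$, it is equivalent to (2) [11, Theorem 4]; see [7,17] for the underlying theory of square systems. For $n>m$, CD-regularity is the condition MFC of Jongen, Rückmann and Shikhman [12,16], who show that a strengthened version of it makes the solution set a Lipschitz manifold.

The familiar equation $|u_1|-|u_2|=0$ (cf. [14]) shows that (2) can be weaker than CD-regularity when $n>m$. We ask what remains of [11, Theorem 4] in this case, and how much of (2) the two stronger conditions miss.

Our tool, introduced in Sect. 2, is a kind of linear dependence among the gradients that we call a saddle. For $n=m+1$, saddles can neither appear nor disappear while (2) holds. In Sect. 3, we deduce an extension of [11, Theorem 4] to $n=m+1$, and show by an example that it stops there. Sect. 4 contains the main result. The Jacobians satisfying (2) at a fully degenerate solution form two connected components for $n=m$, but $2^{\Theta(m^3)}$ for $n=m+1$. The same order holds for the sum of Betti numbers whenever $n-m\ge1$ is fixed. We know of no earlier bounds of this kind. Consequences for testing (2) are discussed in Sect. 5.

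## 2 Regularity Conditions and Saddles

We first express the three conditions through signs of linear dependences, and then study the dependences that separate (2) from CD-regularity.

Let $J=(A,B)$ denote a $2m\times n$ matrix with blocks $A,B\in\mathbb R^{m\times n}$, whose rows are $a_i$ and $b_i$. For $\theta\in[0,1]^m$, let $J_\theta$ be the matrix with rows $\theta_ia_i+(1-\theta_i)b_i$. A *dependence* of $J$ is a vector $\omega=(\eta,\nu)$ with $A^\top\eta+B^\top\nu=0$. The pair $(\eta_i,\nu_i)$ is *positive* if both entries are positive, *negative* if both are negative, and *mixed* if $\eta_i\nu_i<0$. We define three sets of matrices:

- $J\in\mathcal C$ if every nonzero dependence has a mixed pair;
- $J\in\mathcal P$ if every nonzero dependence has both a positive and a negative pair;
- $J\in\mathcal M$ if every nonzero dependence has a mixed pair, or both a positive and a negative pair.

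We write $\mathcal M(m,n)$ and $\mathcal C(m,n)$ when the dimensions matter.

Let $N$ be the closed cone of vectors with no mixed and no positive pair. Since $-\omega$ is a dependence along with $\omega$, we have $J\in\mathcal M$ if and only if no nonzero dependence lies in $N$. We often use that

$$\omega\in N,\quad\sigma_i:=\eta_i+\nu_i\ge0\quad\Longrightarrow\quad(\eta_i,\nu_i)\in\{(\sigma_i,0),(0,\sigma_i)\}. \tag{3}$$

Vectors without mixed pairs are those of the form $\eta_i=\theta_i\sigma_i$, $\nu_i=(1-\theta_i)\sigma_i$ with $\theta\in[0,1]^m$ and $\sigma\in\mathbb R^m$. Hence, $J\in\mathcal C$ if and only if all $J_\theta$ have rank $m$.

To *collapse* the $i$-th pair of $J$ is to overwrite one of the rows $a_i,b_i$ by the other. The *active Jacobian* at $u^*$ arises from $(g'(u^*),h'(u^*))$ by collapsing each nondegenerate pair onto the gradient of its vanishing function. For the active Jacobian $J$, the three sets have the following meaning.

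- Condition (2) holds if and only if $J\in\mathcal M$. Indeed, a collapsed pair enters a dependence only through $\eta_i+\nu_i$, and by (3), this sum vanishes on $N$ only if $\eta_i=\nu_i=0$.
- $\Phi$ is CD-regular at $\xi^*$ if and only if $J\in\mathcal C$. Indeed, eliminating the slack variables from the elements of $\partial_C\Phi(\xi^*)$ leaves the matrices $J_\theta$.
- If all pairs are degenerate, then the piecewise MFCQ holds if and only if $J\in\mathcal P$. Here, the piecewise MFCQ demands that any choice of one row from each pair be linearly independent, and that some vector annihilated by the chosen rows make all other rows negative. The equivalence is Motzkin's theorem of the alternative.

We write $\operatorname{Betti}(\cdot)$ for the sum of all Betti numbers, with real coefficients.

**Lemma 1.** *The set $\mathcal M$ is open and is preserved by collapses. For $n\ge m$, the set $\mathcal C$ is homotopy equivalent to the Stiefel manifold of orthonormal $m$-frames in $\mathbb R^n$. In particular, $\operatorname{Betti}(\mathcal C)\le2^m$, and $\mathcal C$ has two components for $n=m$ and one for $n>m$.*

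*Proof.* Openness follows from compactness of the set of unit vectors in $N$. Let $J\in\mathcal M$, overwrite $b_i$ by $a_i$, and let $\omega\in N$ be a dependence of the new matrix. Replacing $(\eta_i,\nu_i)$ by $(\eta_i+\nu_i,0)$ gives a dependence of $J$ in $N$, which must vanish. By (3), $\omega=0$. The other collapse is symmetric.

The homotopy $(A,(1-\tau)B+\tau A)$ produces no new matrices $J_\theta$, so it stays in $\mathcal C$. It retracts $\mathcal C$ onto $\{(A,A)\mid\operatorname{rank}A=m\}$, which has the homotopy type of the Stiefel manifold. The latter has a cell structure with $2^m$ cells [10, Sect. 3.D]. □

A *face* is a set $F$ of $m+2$ row indices that contains both indices of two pairs and exactly one index of every other pair. The corresponding submatrix is $J_F$. A *saddle on $F$* is a dependence supported on $F$ for which one of the two complete pairs is positive and the other is negative. Put

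$$\mathcal S_F:=\{J\in\mathcal M\mid J\text{ has a saddle on }F\}.$$

The first statement below is the known square case. We include it because the same proof gives it.

**Lemma 2.** *The following hold:*

1. *If $n=m$, then $\mathcal M=\mathcal C$.*
2. *If $n=m+1$, then $\mathcal M\setminus\mathcal C=\bigcup_F\mathcal S_F$.*
3. *If $J\in\mathcal S_F$, then $\operatorname{rank}J_F=m+1$.*

*Proof.* Let $J\in\mathcal M\setminus\mathcal C$. Among the nonzero dependences without mixed pairs, choose $\omega$ so that $I:=\{i\mid\eta_i\nu_i>0\}$ has least cardinality. Since $J\in\mathcal M$, this $\omega$ has a positive and a negative pair, so $|I|\ge2$. Choose a set $G$ of $m+|I|$ row indices that contains the support of $\omega$ and exactly one index of each pair outside $I$.

Suppose that a dependence $\omega'$ supported on $G$ is not a multiple of $\omega$. It cannot vanish on all pairs in $I$, since it would then lie in $N$. Thus, there is a $\tau$ of least absolute value for which $\omega+\tau\omega'$ has a zero entry in one of these pairs. This vector is a nonzero dependence without mixed pairs, and it contradicts the minimality of $|I|$.

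Hence, the rows in $G$ have rank $m+|I|-1\le n$. For $n=m$, this is impossible. For $n=m+1$, it forces $|I|=2$, so $G$ is a face and $\omega$ is a saddle. Conversely, for any $n$, a saddle on $F$ shows that $J\notin\mathcal C$, and it is an admissible choice of $\omega$, with $G=F$. This gives the remaining assertions. □

**Lemma 3.** *Let $d:=n-m\ge1$. Then $\mathcal S_F$ is relatively closed in $\mathcal M$, and it is a smooth submanifold of codimension $d-1$ with orientable normal bundle. At a point $J$ with saddle $\omega$, its tangent space consists of all $\dot J$ with*

$$\omega^\top\dot Ju=0\quad\forall u\in\ker J_F. \tag{4}$$

*In particular, for $n=m+1$, each $\mathcal S_F$ is a union of connected components of $\mathcal M$.*

*Proof.* Let $J^k\in\mathcal S_F$ converge to $J\in\mathcal M$. A cluster point of normalized saddles is a nonzero dependence of $J$, supported on $F$ and without mixed pairs. By the definition of $\mathcal M$, it is a saddle. So $\mathcal S_F$ is closed in $\mathcal M$.

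The matrices with $\operatorname{rank}J_F=m+1$ form a determinantal manifold of codimension $n-m-1$, with tangent spaces (4). Along this manifold, the line of dependences supported on $F$ varies continuously. Being a saddle is a strict sign condition, so Lemma 2 shows that $\mathcal S_F$ is an open subset of this manifold.

Fix a row in a complete pair of $F$, and normalize the corresponding entry of $\omega$ to $1$. Then (4) identifies the normal space with the dual of $\ker J_F$. The other $m+1$ rows of $J_F$ form a continuously varying basis of $(\ker J_F)^\perp$. They orient $\ker J_F$, and hence the normal bundle. □

## 3 Systems with One Additional Unknown

In this section, we extend [11, Theorem 4] to $n=m+1$. We begin by locating the two stronger conditions inside $\mathcal M$.

**Proposition 1.** *Let $n=m+1$. Then $\mathcal C$ is a connected component of $\mathcal M$. If $m\ge2$, then $\mathcal P$ is the union of exactly two further components.*

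*Proof.* By Lemmas 2 and 3, $\mathcal C$ is open and closed in $\mathcal M$. By Lemma 1, it is connected.

Let $m\ge2$. We claim that $\mathcal P=\bigcap_F\mathcal S_F$. A face has more than $n$ rows, so it supports a nonzero dependence, which is a saddle if $J\in\mathcal P$. Conversely, let $J\in\bigcap_F\mathcal S_F$, and choose one row from each pair, say $a_1,\dots,a_m$. These rows are independent because $J\in\mathcal M$. Let $v$ span their kernel. The saddle on the rows $a_1,\dots,a_m,b_i,b_j$ gives $\nu_ib_iv+\nu_jb_jv=0$ with $\nu_i\nu_j<0$. By Lemma 2, $b_iv$ and $b_jv$ are not both zero. Thus, all $b_iv$ have the same nonzero sign, and the piecewise MFCQ follows. So $\mathcal P$ is a union of components and is disjoint from $\mathcal C$.

The dependences of $J\in\mathcal P$ form a space $L$ of dimension $m-1$. For $\tau\in[0,1]$, the map $(\eta,\nu)\mapsto(\eta,(1-\tau)\nu+\tau\eta)$ preserves positive and negative pairs, so it is injective on $L$. This deforms $L$ into $\{(\eta,\eta)\mid\pi^\top\eta=0\}$ for some $\pi\neq0$. We may take $\pi>0$, since $\pi^\perp$ contains no nonzero nonnegative vector. Next, move $\pi$ linearly to $(1,\dots,1)$. Throughout, every nonzero vector of the subspace has a positive and a negative pair.

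Choose bases of the orthogonal complements continuously, starting from the columns of $J$. This joins $J$ within $\mathcal P$ to the set of matrices with one fixed column space. That set is a copy of $GL_{m+1}(\mathbb R)$ contained in $\mathcal P$, so $\mathcal P$ is nonempty and has at most two components. Finally, $\det(a_1,\dots,a_m,b_1)$ never vanishes on $\mathcal P$, and it changes sign when a column of $J$ is negated. □

For $m=2$ and $n=3$, there is only one face, so these three components exhaust $\mathcal M$. The example in [11, Sect. 3] therefore lies in $\mathcal C$.

The component $\mathcal C$ can be recognized from the solution set. Let $\varrho(J)$ be the number of unit vectors $v$ with $\min\{Av,Bv\}=0$.

**Lemma 4.** *Let $n=m+1$. Then $\varrho$ is finite and locally constant on $\mathcal M$. If the active Jacobian $J$ at $u^*$ lies in $\mathcal M$, then the solution set of* (1) *near $u^*$ consists of $u^*$ and $\varrho(J)$ arcs, which start at $u^*$ and are otherwise disjoint.*

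*Proof.* Let $J\in\mathcal M$, let $\bar v$ be a vector counted by $\varrho(J)$, and let $\bar J$ be the active Jacobian of the linear system at $\bar v$. Lemma 1 gives $\bar J\in\mathcal M$. Since $\bar J\bar v=0$, restricting the rows to $\bar v^\perp$ does not change their dependences. The square case of Lemma 2 thus gives $\bar J\in\mathcal C$. Consider

$$\min\{Av+\alpha,\,Bv+\beta\}=0,\qquad\|v\|^2=1. \tag{5}$$

The $v$-block of any generalized Jacobian of (5) at $(\bar v,0,0)$ consists of some $\bar J_\theta$ and the row $2\bar v^\top$, so it is nonsingular. Apply Clarke's inverse function theorem [4, Theorem 7.1.1], with $\alpha,\beta$ appended as further components. It shows that, near $(\bar v,0,0)$, the solutions of (5) form the graph of a Lipschitz function $v=\hat v(\alpha,\beta)$. In particular, $\bar v$ is isolated, and $\varrho(J)$ is finite.

Now substitute $(\alpha,\beta)=e(v)$, where $e$ is sufficiently small in the $C^1$-norm on the ball of radius $2$. Then $\hat v\circ e$ is a contraction of a fixed small closed ball around $\bar v$. Hence, (5) has exactly one solution in that ball, and it depends continuously on $e$. By compactness of the sphere, there are no solutions outside these $\varrho(J)$ balls.

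Linear $e$ give local constancy. For the last assertion, replace the positive function in each nondegenerate pair by the vanishing one. This does not change the solutions near $u^*$. Then take $e(v)=\tau^{-1}(g,h)(u^*+\tau v)-Jv$ for small $\tau>0$. □

The next lemma uses path following in the manner of Lemke [13]. Condition (2) forces the paths to be monotone.

**Lemma 5.** *Let $n=m+1$, and let $J'$ arise from $J\in\mathcal M$ by a collapse. Then $\varrho(J')\le\varrho(J)$.*

*Proof.* By symmetry, assume that $b_i$ is overwritten by $a_i$. By Lemmas 1 and 4, a small perturbation of $J$ changes neither count. So we may assume that any $m+1$ rows of $J$ are independent. Put

$$Y:=\{v\mid\min\{a_jv,b_jv\}=0\ \ \forall j\ne i,\ \ (a_i-b_i)v=1\},$$

and call $a_iv$ the *height* of $v\in Y$. No solution ray of either system has $a_iv=b_iv=0$, and the rays with $a_iv=0<b_iv$ are common to both. The remaining rays of $J'$ correspond to the points of $Y$ of height $0$, and those of $J$ to the points of height $1$.

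At a point $\bar v\in Y$, either $m-1$ or $m$ rows from the pairs $j\ne i$ vanish. Together with $a_i-b_i$, they are independent. In the first case, $Y$ is locally a segment with $\bar v$ in its interior. In the second case, one pair $j$ vanishes completely, and $Y$ consists locally of two segments meeting at $\bar v$, given by $a_jv\ge0=b_jv$ and by $b_jv\ge0=a_jv$. Thus, $Y$ is a polygonal one-dimensional manifold without boundary, with finitely many pieces. Its part with heights in $[0,1]$ is bounded, since a recession direction would be annihilated by $m+1$ rows.

We claim that the height has no local maximizer $\bar v$, strict or not, with value $\tau\in[0,1]$. Otherwise, put $\ell:=(1-\tau)a_i+\tau b_i$. On $Y$, we have $\ell v=a_iv-\tau$. In the first case above, $\ell$ vanishes on the segment, which spans the kernel of the $m-1$ vanishing rows. In the second case, $\ell$ vanishes at $\bar v$, which spans the kernel of the $m$ vanishing rows. In both cases, $\ell$ is a combination of these rows. In the second case, the coefficients of $a_j$ and $b_j$ are nonpositive, because $\ell\le0$ on both segments. Subtracting $\ell$ from this combination gives a nonzero dependence in $N$, a contradiction.

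Start at a point of height $0$. By the claim, $Y$ can be followed from there with strictly increasing height until height $1$ is reached. Two such paths cannot reach the same end point from different sides, again by the claim. If they reach it from the same side, they coincide. So there are at least as many points of height $1$ as of height $0$. □

Let $\operatorname{reg}\Phi(\xi^*)$ be the infimum of all $c$ such that $\operatorname{dist}[\xi,\Phi^{-1}(\zeta)]\le c\|\zeta-\Phi(\xi)\|$ holds for all $(\xi,\zeta)$ near $(\xi^*,0)$, with Euclidean norms. Let $\operatorname{cd}\Phi(\xi^*)$ be the reciprocal of $\min\{\|V^\top\sigma\|\mid V\in\partial_C\Phi(\xi^*),\ \|\sigma\|=1\}$. It is finite precisely under CD-regularity.

**Theorem 1.** *For $n=m+1$, these four assertions are equivalent:*

1. *$\Phi$ is CD-regular at $\xi^*$.*
2. *The active Jacobian at $u^*$ can be joined to an element of $\mathcal C$ by a path in $\mathcal M$.*
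3. *$\Phi$ is metrically regular at $\xi^*$, and the solution set of* (1) *is a one-dimensional topological manifold near $u^*$.*
4. *$\Phi$ is metrically regular at $\xi^*$, and $\operatorname{reg}\Phi(\xi^*)=\operatorname{cd}\Phi(\xi^*)$.*

*If $\Phi$ is metrically regular but not CD-regular at $\xi^*$, then at least four arcs of solutions leave $u^*$.*

*Proof.* Proposition 1 gives 1. ⇔ 2.

We have $\varrho(A,A)=2$ if $A$ has rank $m$. So $\varrho=2$ on the connected set $\mathcal C$, and Lemma 4 gives 1. ⇒ 3. If $J\in\mathcal M\setminus\mathcal C$, then $J$ has a saddle $\omega$ on a face $F$, with complete pairs $i$ and $j$. Collapse all other pairs onto their rows in $F$, and call the result $J'$. By Lemma 2, $J_F$ maps $\mathbb R^n$ bijectively onto the hyperplane orthogonal to $\omega$. Hence, the solution cone of $J'$ is linearly isomorphic to the set given by

$$\min\{y_i,z_i\}=\min\{y_j,z_j\}=0,\qquad|\eta_i|y_i+|\nu_i|z_i=|\eta_j|y_j+|\nu_j|z_j.$$

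This set consists of four rays. Lemma 5 yields $\varrho(J)\ge4$, and Lemma 4 gives the last assertion as well as 3. ⇒ 1.

The implication 4. ⇒ 1. is immediate. For the converse, regard $\Phi$ as the componentwise minimum of the $3m$ pairs

$$(g_i(u)-y_i,\ g_i(u)-y_i),\qquad(h_i(u)-z_i,\ h_i(u)-z_i),\qquad(y_i,z_i)$$

in $3m+1$ unknowns. Let $\hat J=(\hat A,\hat B)$ be their active Jacobian at $\xi^*$. Then $\partial_C\Phi(\xi^*)$ is the set of all $\hat J_\theta$. The coderivative computed in the proofs of [11, Lemma 2, Theorem 3] is

$$D^*\Phi(\xi^*)(\sigma)=\{\hat J^\top\omega\mid\omega\in N,\ \eta+\nu=\sigma\}.$$

The exact formula for the regularity modulus [15, Theorem 9.43] therefore gives the first line of

$$\begin{aligned}
\mu&:=1/\operatorname{reg}\Phi(\xi^*)=\min\{\|\hat J^\top\omega\|\mid\omega\in N,\ \|\eta+\nu\|=1\},\\
\mu_C&:=1/\operatorname{cd}\Phi(\xi^*)=\min\{\|\hat J^\top\omega\|\mid\omega\text{ has no mixed pair},\ \|\eta+\nu\|=1\}.
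\end{aligned} \tag{6}$$

Assertion 1 means $0<\mu_C\le\mu$. Suppose that $\mu_C<\mu$. As in the radius theorem [6], choose $\theta$ and a rank-one matrix $E$ of spectral norm $\mu_C$ such that $\hat J_\theta+E$ has deficient row rank. For $\tau\in[0,1]$ and nonzero $\omega\in N$, we get

$$\|(\hat A+\tau E)^\top\eta+(\hat B+\tau E)^\top\nu\|\ge(\mu-\mu_C)\|\eta+\nu\|>0.$$

Thus, $(\hat A+\tau E,\hat B+\tau E)$ is a path in $\mathcal M(3m,3m+1)$ that starts in $\mathcal C$ and ends outside it. This contradicts Proposition 1. □

None of the three characterizations of CD-regularity survives a second additional unknown.

*Example 1.* Let $m\ge2$, $n\ge m+2$ and $u^*=0$. For a smooth function $\chi$ with $\chi(0)=0$, put $g_i=h_i=u_i$ for $3\le i\le m$, and

$$\begin{aligned}
g_1&=u_{m+1}+u_1,&g_2&=u_{m+1}+u_2+\chi(u_{m+2}),\\
h_1&=u_{m+1}-u_1,&h_2&=u_{m+1}-u_2+\chi(u_{m+2}).
\end{aligned}$$

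The dependences are given by $\eta_1=\nu_1=-\eta_2=-\nu_2$, $\chi'(0)\eta_1=0$, and $\eta_i=-\nu_i$ for $i\ge3$. So the Jacobian always lies in $\mathcal M$, and it lies in $\mathcal C$ if and only if $\chi'(0)\ne0$.

The family $\chi(\tau)=\varepsilon\tau$ shows that assertion 2 does not imply assertion 1. Both minima in (6) are continuous in $\varepsilon$. Hence, $\operatorname{cd}\Phi(\xi^*)/\operatorname{reg}\Phi(\xi^*)\to\infty$ along CD-regular systems as $\varepsilon\searrow0$.

For $\chi(\tau)=\tau^3$, the solution set is the continuous graph

$$u_{m+1}=|u_1|,\qquad u_{m+2}=(|u_2|-|u_1|)^{1/3},\qquad u_i=0\quad(3\le i\le m).$$

It is a topological manifold of dimension $n-m$, and (2) holds, but CD-regularity fails.

## 4 Lower Bounds for Components and Betti Numbers

We now show that $\mathcal M$ is far more complicated than $\mathcal C$ when $n>m$.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $d\ge1$ and $m\ge6d$,*

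$$2^{m^3/(768\,d)}\le\operatorname{Betti}\big(\mathcal M(m,m+d)\big)\le2^{Km^3}.$$

*For $d=1$, both bounds also hold for the number of connected components.*

The closest earlier count known to us is due to Foniok, Gärtner, Klaus and Sprecher [8]. They show that P-matrix linear complementarity problems induce $2^{\Theta(m^3)}$ orientations of the $m$-cube. We follow their scheme of using triangular systems for the lower bound and sign conditions on determinants for the upper bound. Their orientations all arise within one connected set of data. Here, Lemma 3 turns sign data into obstructions to every deformation within $\mathcal M$.

For the construction, fix integers $d,q,r,s\ge1$ with $q\le2^r$, and put $R:=\lfloor2^r/q\rfloor$. The open intervals

$$Q_p:=\big(2^r+(p-1)R-\tfrac12,\ \ 2^r+pR-\tfrac12\big),\qquad p=1,\dots,q,$$

are disjoint. Each contains exactly $R$ integers, all in $\{2^r,\dots,2^{r+1}-1\}$. With $\mathbf1:=(1,\dots,1)\in\mathbb R^d$, define

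$$X_p:=Q_p^d\setminus\{\kappa\mathbf1\mid\kappa\in\mathbb Z\},\qquad X:=\prod_{j=1}^s\prod_{p=1}^qX_p.$$

For $c=(c_{jp})\in X$, put $c_{j0}:=(q+1)2^{r+1}\mathbf1-\sum_{p=1}^qc_{jp}$. All components of $c_{j0}$ exceed $2^{r+1}$. We write $c_{jpk}$ for the $k$-th component of $c_{jp}$.

The unknowns are $t\in\mathbb R^d$ and scalars $x_l$, $v_{pk}$, $w_j$, $\zeta$, where $1\le l\le r$, $0\le p\le q$, $1\le k\le d$ and $1\le j\le s$. The pairs $(g_i,h_i)$ are

$$\big(x_l,\ x_l-\mathbf1^\top t\big),\quad\big(v_{pk},\ v_{pk}-t_k\big),\quad\Big(w_j,\ w_j-\sum_{p,k}c_{jpk}v_{pk}\Big),\quad\big(\varphi+\zeta,\ \varphi-\zeta\big), \tag{7}$$

where

$$\varphi:=\sum_jw_j+\sum_l2^{l-1}x_l-(2^{r+1}-1)\mathbf1^\top t.$$

This linear system has $m=r+d(q+1)+s+1$ pairs and $m+d$ unknowns, and all pairs are degenerate at the origin. Denote its Jacobian by $J(c)$. Its solutions are given by

$$x_l=\max\{0,\mathbf1^\top t\},\quad v_{pk}=\max\{0,t_k\},\quad w_j=(q+1)2^{r+1}\sum_k\max\{0,t_k\},\quad|\zeta|=\varphi.$$

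Thus, all members of the family have the same solution set.

**Lemma 6.** *We have $J(c)\in\mathcal M$ for all $c\in X$. For every $j$, every $p\ge1$ and every integer $\kappa\in Q_p$, there is a face $F=F(j,p,\kappa)$ such that, for $c\in X$,*

$$J(c)\in\mathcal S_F\quad\Longleftrightarrow\quad c_{jp}\in Z_\kappa:=X_p\cap\{\tau\mathbf1\mid\tau>\kappa\}. \tag{8}$$

*Moreover, the map $c\mapsto J(c)$ is transversal to $\mathcal S_F$.*

*Proof.* In a dependence, the coefficient of $\zeta$ forces the last pair to be $(-\lambda/2,-\lambda/2)$ for some $\lambda$. Label the other pairs by their unknowns. The coefficients of the remaining unknowns give

$$\begin{gathered}
\eta_{x_l}+\nu_{x_l}=2^{l-1}\lambda,\qquad\eta_{w_j}+\nu_{w_j}=\lambda,\qquad\eta_{v_{pk}}+\nu_{v_{pk}}=\sum_j\nu_{w_j}c_{jpk},\\
\sum_p\nu_{v_{pk}}=(2^{r+1}-1)\lambda-\sum_l\nu_{x_l}\qquad(k=1,\dots,d).
\end{gathered} \tag{9}$$

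Suppose that the dependence lies in $N$, so that $\lambda\ge0$. If $\lambda=0$, then (3) and the first line of (9) show that it vanishes. Otherwise, scale it to $\lambda=1$. By (3), there are $\delta_l,\delta'_j,\delta''_{pk}\in\{0,1\}$ with

$$\nu_{x_l}=2^{l-1}\delta_l,\qquad\nu_{w_j}=\delta'_j,\qquad\nu_{v_{pk}}=\delta''_{pk}\sum_j\delta'_jc_{jpk}.$$

The second line of (9) becomes

$$\sum_{j,p}\delta'_j\delta''_{pk}c_{jpk}=\kappa\quad(k=1,\dots,d),\qquad\text{where}\quad\kappa=2^{r+1}-1-\sum_l2^{l-1}\delta_l. \tag{10}$$

Here, $2^r\le\kappa\le2^{r+1}-1$, whereas every $c_{jpk}$ exceeds $2^r-\frac12$. So, for each $k$, the sum has exactly one nonzero term. Its index $j$ is the unique one with $\delta'_j=1$. Its index $p$ is nonzero because $c_{j0k}>\kappa$, and it is determined by $\kappa\in Q_p$. Neither index depends on $k$. Hence, $c_{jp}=\kappa\mathbf1$, which is excluded in $X$. This proves $J(c)\in\mathcal M$.

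Now fix $j,p,\kappa$, and define the digits $\delta_l$ by the formula for $\kappa$ in (10). Let $F$ contain:

- both rows of the last pair and both rows of the pair $w_j$;
- the $h$-row of the pairs $v_{p1},\dots,v_{pd}$ and of those pairs $x_l$ with $\delta_l=1$;
- the $g$-row of every other pair.

By (9), a dependence supported on $F$ is determined by $\lambda$ and $\vartheta:=\nu_{w_j}$, subject only to $\vartheta c_{jp}=\lambda\kappa\mathbf1$. Its complete pairs are $(-\lambda/2,-\lambda/2)$ and $(\lambda-\vartheta,\vartheta)$. Up to scaling, it is a saddle exactly if $\lambda=1$ and $0<\vartheta<1$. This gives (8).

At such a point, vary $c_{jp}$ in a direction $\dot c\in\mathbb R^d$. Only the $h$-row of the pair $w_j$ changes, at the rate $-\sum_k\dot c_k(v_{pk}-v_{0k})$. On $\ker J(c)_F$, we have $v_{pk}=t_k$ and $v_{0k}=0$. So the functional in (4) is $u\mapsto-\vartheta\,\dot c^\top t$. A vector in $\ker J(c)_F$ is determined by its component $t$. Hence, every linear functional on this kernel arises from some $\dot c$, which is transversality. □

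**Proposition 2.** *For $m=r+d(q+1)+s+1$, we have $\operatorname{Betti}(\mathcal M(m,m+d))\ge(R+1)^{qs}$. If $d=1$, then the matrices $J(c)$, $c\in X$, meet $(R+1)^{qs}$ different components of $\mathcal M$.*

*Proof.* Let $d=1$. Then $X$ has $(R+1)^{qs}$ components, and any two of them are distinguished by an inequality $c_{jp}>\kappa$. By (8) and Lemma 3, their images lie in different components of $\mathcal M$.

Let $d\ge2$. We use the following facts on Poincaré duals [3, §6]. A closed submanifold with oriented normal bundle defines a cohomology class whose degree is its codimension. Its pullback under a transversal map is the class of the preimage. Its integral over a compact oriented transversal submanifold of complementary dimension is the signed number of intersections.

By Lemma 3, $\mathcal S_{F(j,p,\kappa)}$ defines a class in $H^{d-1}(\mathcal M)$. By Lemma 6, its preimage in $X$ is the product of $Z_\kappa$ with the remaining factors. These factors are connected, so the induced normal orientation depends only on the point of $Z_\kappa$. The pullback of the class therefore comes from the factor with index $(j,p)$, where it is a class $[Z_\kappa]\in H^{d-1}(X_p)$.

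The set $X_p$ is an open cube with $R$ points removed, so it is homotopy equivalent to a wedge of $R$ spheres of dimension $d-1$. The sphere of radius $1/4$ around a removed point $\kappa'\mathbf1$ misses $Z_\kappa$ if $\kappa'<\kappa$. It meets $Z_\kappa$ exactly once, transversally, if $\kappa'=\kappa$. The matrix of intersection numbers is thus triangular with diagonal entries $\pm1$. Hence, the $R$ classes $[Z_\kappa]$ form a basis of $H^{d-1}(X_p)$.

By the Künneth formula, the classes obtained for all $j,p,\kappa$ generate the algebra $H^*(X)$. So the pullback $H^*(\mathcal M)\to H^*(X)$ is onto, and $\operatorname{Betti}(\mathcal M)\ge\operatorname{Betti}(X)=(R+1)^{qs}$. □

*Proof of Theorem 2.* Given $m\ge6d$, choose

$$r:=\lfloor m/3\rfloor,\qquad q:=\lfloor r/d\rfloor-1,\qquad s:=m-1-r-d(q+1).$$

Then $r\ge\max\{2d,m/4\}$, $q\ge r/(3d)$, $s\ge r-1\ge r/2$, and $q\le r-1\le2^{r/2}$. Since $R+1>2^r/q$, we obtain

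$$\log_2(R+1)^{qs}\ge qs(r-\log_2q)\ge\frac{r^3}{12d}\ge\frac{m^3}{768\,d}.$$

Proposition 2 gives the lower bounds.

For the upper bound, note that membership in $\mathcal M$ depends only on the sign vectors of the dependences of $J$. These are determined by the signs of the minors of $J$ [2, Chapter 3]. Indeed, dependences of minimal support are given by Cramer's rule, and every dependence is a sum of sign-compatible ones of minimal support. Since $n\le2m$, the set $\mathcal M$ is thus a Boolean combination of sign conditions on at most $2^{4m}$ polynomials of degree at most $2m$ in at most $4m^2$ variables.

By Gabrielov and Vorobjov [9], a subset of $\mathbb R^D$ defined in this way by $k$ polynomials of degree less than $\delta$ has Betti sum at most $O(k^2\delta)^D$. This gives $2^{O(m^3)}$, which also bounds the number of components. □

## 5 Discussions for Tests and Dummy Unknowns

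This section records what Theorem 2 means for verifying (2), and why the construction has to be repeated for each $d$.

Suppose that (2) is to be exhausted by a list of stronger conditions, each defining a connected set of Jacobians, such as a convex set. For $n=m+1$ and fully degenerate solutions, the list needs $2^{\Omega(m^3)}$ entries. This remains true if it only has to cover the systems (7), which share one solution set.

Testing (2) is coNP-hard already for $n=m$, since it contains the P-matrix problem [5]. Theorem 2 adds a bound that needs no complexity assumption.

**Corollary 1.** *For $n\ge m+1$, every algebraic computation tree that decides membership in $\mathcal M(m,n)$ has depth $\Omega(m^3)$.*

*Proof.* By setting the surplus columns to zero, we may assume $n=m+1$. By Ben-Or [1], a subset of $\mathbb R^D$ decided by a tree of depth $T$ has at most $2^T3^{D+T}$ components. Apply Theorem 2 with $D=2m(m+1)$. □

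The topological bounds, in contrast, cannot be carried to larger $n$ by appending zero columns.

**Proposition 3.** *The map $\mathcal M(m,n)\to\mathcal M(m,n+1)$ that appends a zero column is homotopic to a map with values in $\mathcal C(m,n+1)$.*

*Proof.* For $i=1,\dots,m$ in turn, perform three linear moves. First, raise the new entry of $b_i$ from $0$ to $1$. This creates no new dependences and forces $\nu_i=0$. Second, move the other entries of $b_i$ to those of $a_i$, which leaves the dependences unchanged. The first $n$ columns now form a collapse, so they lie in $\mathcal M(m,n)$ by Lemma 1. Third, lower the new entry to $0$, which therefore stays in $\mathcal M(m,n+1)$. The procedure is continuous in $J$, and it ends at a matrix with two equal blocks of rank $m$. □

In particular, all $2^{\Theta(m^3)}$ components of $\mathcal M(m,m+1)$ merge once a single dummy unknown is available.

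## Conclusion

The equivalence of metric regularity and CD-regularity in [11, Theorem 4] extends to one additional unknown in a precise form. Among the metrically regular systems, the CD-regular ones are those whose solution set does not branch, and for them Clarke's Jacobian gives the exact modulus. For $m\ge2$, both statements fail with two or more additional unknowns. At fully degenerate solutions, the Jacobians satisfying (2) have Betti sum $2^{\Theta(m^3)}$ for each fixed $n-m\ge1$. For $n=m+1$, they also have $2^{\Theta(m^3)}$ components, and only three of these are covered by CD-regularity or the piecewise MFCQ. We have not decided whether $\mathcal M(m,n)$ is connected for $n\ge m+2$, and the bounds in Theorem 2 do not match when $n-m$ grows with $m$.
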